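# Delay-Constrained Topology-Transparent Scheduling with Acknowledgments: The Minimum Deadline in Dense MANETs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ transmitter–receiver pairs on a collision channel. Each receiver has at most $D$ interferers, and a collision-free transmission succeeds with probability $p$. The topology is unknown and may change in every slot, but it does not react to random outcomes. Each pair has one packet per frame, which expires when the frame ends. We ask how short the frame can be, over all distributed policies, if transmissions are acknowledged and at most a fraction $\varepsilon$ of the packets may be lost.

For fixed $p<1$, $D\to\infty$, $N/D\to\infty$, $\ln\ln N=o(\ln D)$ and $\varepsilon$ bounded away from 1, the minimum is
$$(1+o(1))\left[(1-\varepsilon)\frac{eD}{p}+\frac{\ln D\,\ln(1/\varepsilon)}{\ln(1/(1-p))}\right].$$
For $p=1$, large $D$, $N\ge D\ln^2D$ and $(D/N)^D\le\varepsilon\le1/2$, we determine the minimum up to an absolute constant factor. This second law joins the known bounds for randomized and deterministic conflict resolution through a doubly logarithmic regime.

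Both laws are attained by ALOHA followed, where needed, by deterministic sequences. For $p=1$, $N=D^2$ and $\varepsilon=e^{-D}$, this hybrid needs $\Theta(D\ln\ln D)$ slots, while ALOHA alone needs $\Omega(D\ln D)$ and sequences alone need $\Omega(D^2)$.

## I. Introduction

Nodes in a mobile ad hoc network (MANET) often know a bound $D$ on the number of their interferers, but not who those interferers are. Two families of scheduling schemes need no more information than this: probabilistic ALOHA, and deterministic sequences such as TDMA and the Galois field sequences of [2].

Deng, Liu, Zhang and Wong [1] compared these families for traffic with hard deadlines and found that neither is always better. They left the optimal policy open and suggested that a hybrid might beat both. Their analysis assumes no feedback, but their simulations show a gain when a transmitter stops after an acknowledgment. We study the optimal policy in this setting with acknowledgments.

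Related work on conflict resolution covers two ends of the reliability range.

- For failure probabilities polynomially small in $N$, Geréb-Graus and Tsantilas [3] gave a randomized protocol using $O(D+\log N\log\log N)$ slots. MacKenzie, Plaxton and Rajaraman [4] proved the lower bound $\Omega(D+\log D\log N)$. Multi-hop upper bounds of this kind appear in [5], [6].
- For failure probability zero, Komlós and Greenberg [7] resolve a conflict among $D$ of $N$ stations in $O(D+D\log(N/D))$ slots on one perfect channel. This order is optimal [8].

To our knowledge, neither the trade-off between these two ends nor the leading constants on an unreliable channel were known. Our contributions are as follows.

- For fixed $p<1$, we find the minimum deadline up to a factor $1+o(1)$ when $D\to\infty$, $N/D\to\infty$, $\ln\ln N=o(\ln D)$ and $\varepsilon$ is bounded away from 1 (Theorem 1).
- For $p=1$, large $D$ and $N\ge D\ln^2D$, we find its order for every $\varepsilon$ from $1/2$ down to $(D/N)^D$ (Theorem 2).
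- We show that a hybrid scheme attains both laws, and that both pure families can be worse by unbounded factors (Proposition 3).

The lower bounds allow identities, shared randomness and memory across frames. The main new tool is Proposition 2, which shows that every short family of sequences contains many sets of users that block one another for the whole frame.

Several ingredients are borrowed. Raising the ALOHA probability as users leave goes back at least to [3]. Following a random stage by a deterministic one is the shattering method of distributed computing [9]. Sweeping through all scales of contention is the idea of the Decay protocol [10]. Proposition 2 uses the spread lemma [11]–[13] and the decomposition of Kupavskii and Zakharov [14].

Sec. II gives the model, and Secs. III and IV give the two stages of the scheme. Sec. V contains the lower bounds, Sec. VI the main theorems and comparisons, and Sec. VII the conclusion. Longer proofs are in the Appendix.

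## II. System Model

**Network Topology.** The pairs are indexed by $[N]=\{1,\dots,N\}$. In slot $t$, receiver $i$ has a set $\Gamma_i(t)\subseteq[N]\setminus\{i\}$ of at most $D$ interferers. A transmission of $i$ fails if a member of $\Gamma_i(t)$ transmits. Otherwise it succeeds with probability $p$, independently of everything else. A *topology* is the whole collection of sets $\Gamma_i(t)$. It may be chosen with knowledge of the policy, but it is fixed before any random outcome is drawn.

In the *planar* model of [1], interference has range $\Delta$, each receiver is within $\Delta$ of its transmitter, and each disk of radius $\Delta$ holds at most $D+1$ transmitters. In a *cluster* topology, the pairs are partitioned in each slot into clusters of size at most $D+1$, and two pairs interfere exactly when they share a cluster. Placing the clusters far apart shows that such topologies are planar.

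Unless stated otherwise, our schemes work for all topologies. Our lower bounds use only cluster topologies. The results therefore hold in both the general and the planar model.

**Delay-Constrained Traffic Pattern.** Time is divided into frames of $T$ slots. Each transmitter obtains one packet at the start of a frame. The pair is *pending* until that packet is delivered, and the packet is lost if the frame ends first. The timely throughput of a pair is the lower limit, over an increasing number of frames, of the expected fraction of its packets delivered.

**Distributed Scheduling.** After each of its transmissions, a transmitter learns whether it succeeded. It observes nothing else. Its decisions may depend on the parameters, its identity, the slot index, all its past observations, and private or shared randomness.

Let $T^*$ be the least $T$ for which some policy has average system timely throughput at least $1-\varepsilon$ under every topology. Throughout,
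$$L=\ln\frac1\varepsilon,\qquad \Lambda=\ln\frac1{1-p},\qquad G=\ln\frac ND .$$

In an *ALOHA scheme*, each pending transmitter sends in slot $t$ independently with a common, predetermined probability $q_t$. In a *sequence scheme*, it sends in the slots marked by its own predetermined binary sequence. In both, it is silent from its delivery until the next frame.

## III. Probabilistic ALOHA Stage

In this section $p\in(0,1]$ and $\delta\in(0,1/4]$ are fixed, $C$ depends only on them, and $D$ is sufficiently large. The first lemma thins out every neighborhood at nearly the full ALOHA rate.

**Lemma 1.** *Let $M\ge\ln^3D$ and let $0\le\kappa<D$ be an integer. There is an ALOHA schedule of length at most*
$$(1+7\delta)\frac{e(D-\kappa)}p+CM\Big(1+\ln\frac D{\kappa+1}\Big)$$
*with the following property. Under every topology, each fixed set of at most $D$ pairs ends with more than $\kappa$ pending members with probability at most $e^{-M/2}$.*

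*Proof.* See Appendix A. ∎

Taking $\kappa=0$ and $M=2L+\ln^3D$ gives, for every $N$,
$$T^*=O(D+L\ln D).\tag{1}$$
To do better, we stop ALOHA once few packets remain in the whole network.

**Lemma 2.** *Let $M=4L+16\ln N+\ln^3D$ and let $1\le\kappa<D$ be an integer. There is an ALOHA schedule of length at most*
$$(1+7\delta)\frac{eD}p+C\kappa\ln\frac{eN}\kappa+CM\Big(1+\ln\frac D\kappa\Big)$$
*after which, under every topology, at most $\kappa$ of the $N$ pairs are pending with probability at least $1-\varepsilon/2$.*

*Proof.* See Appendix A. ∎

## IV. Deterministic Sequence Stage

The *hybrid scheme* runs the schedule of Lemma 2 and then serves the remaining pairs with sequences.

### A. Unreliable Channels

A small group of ALOHA users can be unlucky in both its transmission choices and its channel. Well-chosen sequences remove the first kind of bad luck.

**Lemma 3.** *Fix $p\in(0,1)$ and $\delta\in(0,1/4]$. Let $N>D$, $\ln\ln N=o(\ln D)$ and $\kappa=\lfloor D/(\ln^3D\,\ln N)\rfloor$. For large $D$ there are $N$ sequences of length*
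$$n=\left\lceil(1+4\delta)\Big(L+\frac D{\ln^2D}\Big)\frac{\ln D}\Lambda\right\rceil$$
*with the following property. Under every topology, if at most $\kappa$ pairs are pending at the start, then all of them are served with probability at least $1-\varepsilon/2$.*

*Proof.* See Appendix B. ∎

### B. Perfect Channels

For $p=1$ we use the theorem of Komlós and Greenberg [7]. It provides $N$ sequences of length $O(\kappa\ln(eN/\kappa))$ with the following property: if at most $\kappa$ stations follow them on a single collision channel, each stopping after its success, then all succeed.

These sequences work under every topology. Indeed, by induction on the slot, the pending set is always contained in the set that would be pending on a single channel.

## V. Lower Bounds for All Policies

Condition on the randomness of a policy and on all earlier frames. Each transmitter then follows a deterministic rule in the current frame. While it is pending, it has seen only failures in this frame. Its rule thus determines a set $S_i\subseteq[T]$ of slots in which it sends if still pending. We call $i$ *scheduled* in these slots.

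**Lemma 4.** *Suppose that some random one-frame topology makes the expected fraction of lost packets at least $\varepsilon'>\varepsilon$ for all deterministic rules. Then no policy with this frame length guarantees average system timely throughput $1-\varepsilon$.*

*Proof.* Draw the topology independently in each frame. The expected loss in every frame is at least $\varepsilon'$. By Fatou's lemma, some realization has average system timely throughput at most $1-\varepsilon'$. ∎

The first lower bound adds two costs. Serving most packets takes about $eD/p$ slots. The remaining slots must then be shared among about $\ln D$ scales of contention.

**Proposition 1.** *Fix $p\in(0,1)$. If $D\to\infty$, $N/D\to\infty$ and $\varepsilon$ is bounded away from 1, then*
$$T^*\ge(1-o(1))\Big[(1-\varepsilon)\frac{eD}p+\frac{L\ln D}\Lambda\Big].$$

*Proof.* See Appendix C. ∎

When $p=1$, all losses must come from collisions. Call a nonempty set of pairs a *deadlock* if no slot has exactly one of its members scheduled. If a deadlock stays inside one cluster for a frame, none of its members can be the first to succeed, so all their packets are lost. Put
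$$Q=\min\Big\{D,\ G,\ \frac{DG}L\Big\}.$$

**Proposition 2.** *There are absolute constants $D_0,Q_0$ such that the following holds. Let $D\ge D_0$, $N\ge D\ln^2D$, $L\ge\sqrt D$, $Q\ge Q_0$ and $T\le(L\log_2Q)/1000$. For any $S_1,\dots,S_N\subseteq[T]$, a uniformly random set of $D+1$ pairs contains a deadlock with probability at least $e^{-L/2}$.*

*Proof.* See Appendix D. ∎

The idea is that two random sets of users often occupy the same slots. If they are also disjoint, their union is a deadlock. Disjointness is the difficult part, because $e^{-L}$ can be far smaller than the probability that the two sets share a user.

## VI. Theoretical Comparison

### A. The Minimum Deadline on Unreliable Channels

**Theorem 1.** *Fix $p\in(0,1)$. Let $D\to\infty$, $N/D\to\infty$ and $\ln\ln N=o(\ln D)$, and let $\varepsilon>0$ be bounded away from 1. Then*
$$T^*=(1+o(1))\Big[(1-\varepsilon)\frac{eD}p+\frac{L\ln D}\Lambda\Big].\tag{2}$$
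*Without the assumption on $\ln\ln N$, we still have $T^*=\Theta(D+L\ln D)$.*

*Proof.* Proposition 1 and (1) give everything except the upper bound in (2). Fix a small $\delta>0$.

If $\varepsilon\le\delta$, use the hybrid scheme with the $\kappa$ of Lemma 3. Here $\kappa\ln(eN/\kappa)=o(D)$, $\ln(D/\kappa)=o(\ln D)$ and $\ln N=D^{o(1)}$. The two terms containing $C$ in Lemma 2 are therefore $o(D+L\ln D)$. The total length is at most $(1+7\delta+o(1))(eD/p+L\ln D/\Lambda)$, and the loss is at most $\varepsilon$.

If $\varepsilon>\delta$, use Lemma 1 with $\kappa=\lfloor(\varepsilon-\delta)D\rfloor$ and $M=\ln^3D$. Averaging over all sets of $D$ pairs bounds the expected loss by $\kappa/D+e^{-M/2}\le\varepsilon$. The length is at most $(1+7\delta)(1-\varepsilon+\delta)eD/p+o(D)$.

Letting $\delta\to0$ completes the proof. ∎

In particular, if $T/D\to\tau$ under the same assumptions on $p$, $N$ and $D$, the optimal average system timely throughput tends to $\min\{1,p\tau/e\}$.

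The assumption on $\ln\ln N$ cannot be dropped from (2). Let $\ln N\sim D^a$ with $0<a\le1$, and let $\varepsilon=e^{-D}$. Deadlocks block for every $p$, so the lower bound of Theorem 2 below gives $T^*=\Omega(aD\ln D)$ with an absolute constant. This exceeds (2) when $p$ is close to 1.

### B. The Minimum Deadline on Perfect Channels

**Theorem 2.** *Let $p=1$, let $D$ be sufficiently large, and let $N\ge D\ln^2D$. For $(D/N)^D\le\varepsilon\le1/2$,*
$$T^*=\Theta\Big(D+L\ln\Big(2+\min\Big\{D,\ G,\ \frac{DG}L\Big\}\Big)\Big),\tag{3}$$
*with absolute constants. If topologies are restricted to be planar and constant within each frame, then (3) holds for all $0\le\varepsilon\le1/2$ with $L$ replaced by $\min\{L,DG\}$.*

*Proof.* See Appendix E. ∎

At $\varepsilon=1/N$, formula (3) has the order $D+\log D\log N$ of [3], [4]. At $\varepsilon=(D/N)^D$, it has the order $D\log(N/D)$ of [7], [8].

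**Example 1.** Let $N=D^2$. A deadline of order $D$ suffices exactly when $L=O(D/\ln\ln D)$. At $\varepsilon=e^{-D}$, the minimum deadline is $\Theta(D\ln\ln D)$.

### C. Comparison with ALOHA and Sequence Schemes

Define
$$\gamma(p)=\int_0^\infty-\ln(1-pxe^{-x})\frac{dx}x=\sum_{j\ge1}\frac{(j-1)!}{j^{j+1}}\,p^j .$$
Comparing coefficients with $\Lambda=\sum_jp^j/j$ shows that $\gamma(p)<\Lambda$.

**Proposition 3.** *Fix $p\in(0,1]$. Let $D\to\infty$ and $N/D\to\infty$, with $\varepsilon$ bounded away from 1. To guarantee average system timely throughput $1-\varepsilon$:*

1. *an ALOHA scheme needs $T\ge(1-o(1))[(1-\varepsilon)eD/p+L\ln D/\gamma(p)]$;*
2. *a sequence scheme needs $T\ge(1-\varepsilon)N$;*
3. *for $p<1$, a policy without feedback needs $T\ge(1-o(1))eDL/\Lambda$.*

*Proof.* See Appendix F. ∎

For $p<1$, acknowledgments thus replace the product $DL$ by the sum $D+L\ln D$. At $p=0.8$, the value used in most simulations of [1], the second term for ALOHA is larger than the optimal one by a factor of at least $\Lambda/\gamma(p)\approx1.8$. This factor is unbounded as $p\to1$, since $\gamma(1)\approx1.16$.

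## VII. Conclusion

With acknowledgments, combining ALOHA and sequences is asymptotically optimal under the assumptions of Theorem 1, and order-optimal under those of Theorem 2. Table I summarizes the comparison.

**Table I. Required deadline. The middle column omits factors $1+o(1)$.**

| Schemes | Setting of Theorem 1, $\varepsilon\to0$ | $p=1$, $N=D^2$, $\varepsilon=e^{-D}$ |
|---|---|---|
| Sequences | at least $N$ | $\Omega(D^2)$ |
| ALOHA | at least $eD/p+L\ln D/\gamma(p)$ | $\Omega(D\ln D)$ |
| Hybrid | $eD/p+L\ln D/\Lambda$ | $\Theta(D\ln\ln D)$ |

Three questions remain. Our sequences are shown to exist but are not explicit. The constant in (3) is undetermined. Finally, our lower bound on the first term of (2) changes the topology in every slot, so it does not settle that constant for slowly moving networks.

## References

[1] L. Deng, F. Liu, Y. Zhang, and W. S. Wong, "Delay-constrained topology-transparent distributed scheduling for MANETs," arXiv:2006.07668, 2020.

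[2] I. Chlamtac and A. Faragó, "Making transmission schedules immune to topology changes in multi-hop packet radio networks," *IEEE/ACM Trans. Netw.*, 1994.

[3] M. Geréb-Graus and T. Tsantilas, "Efficient optical communication in parallel computers," in *Proc. SPAA*, 1992.

[4] P. D. MacKenzie, C. G. Plaxton, and R. Rajaraman, "On contention resolution protocols and associated probabilistic phenomena," *J. ACM*, 1998.

[5] M. M. Halldórsson and P. Mitra, "Towards tight bounds for local broadcasting," arXiv:1207.1836, 2012.

[6] L. Barenboim and D. Peleg, "Nearly optimal local broadcasting in the SINR model with feedback," in *Proc. SIROCCO*, 2015.

[7] J. Komlós and A. G. Greenberg, "An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels," *IEEE Trans. Inf. Theory*, 1985.

[8] A. Clementi, A. Monti, and R. Silvestri, "Distributed broadcast in radio networks of unknown topology," *Theoret. Comput. Sci.*, 2003.

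[9] L. Barenboim, M. Elkin, S. Pettie, and J. Schneider, "The locality of distributed symmetry breaking," *J. ACM*, 2016.

[10] R. Bar-Yehuda, O. Goldreich, and A. Itai, "On the time-complexity of broadcast in multi-hop radio networks," *J. Comput. Syst. Sci.*, 1992.

[11] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, 2021.

[12] K. Frankston, J. Kahn, B. Narayanan, and J. Park, "Thresholds versus fractional expectation-thresholds," *Ann. of Math.*, 2021.

[13] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, "A second moment proof of the spread lemma," preprint, 2022.

[14] A. Kupavskii and D. Zakharov, "Spread approximations for forbidden intersections problems," *Adv. Math.*, 2024.

[15] A. De Bonis, L. Gąsieniec, and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM J. Comput.*, 2005.

## Appendix

### A. Proofs of Lemmas 1 and 2

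*1) Proof of Lemma 1.* Let $k_0=D$ and $k_{j+1}=\max\{\kappa,\lfloor(1-\delta)k_j\rfloor\}$. This sequence reaches $\kappa$ after $r\le1+\delta^{-1}\ln(D/(\kappa+1))$ steps. For $0\le j<r$, phase $j$ uses transmission probability $1/(k_j+1)$ for $n_j$ slots, where
$$\mu_j=\frac{p(k_{j+1}+1)}{e(k_j+1)},\qquad n_j=\left\lceil\frac{k_j-k_{j+1}+M/(\delta\mu_j)}{(1-\delta)\mu_j}\right\rceil .$$
We always have $\mu_j\ge p/(3e)$, and $\mu_j\ge(1-2\delta)p/e$ when $k_j\ge1/\delta$. Since $1/((1-\delta)(1-2\delta))\le1+7\delta$, summing the $n_j$ gives the stated length.

Let $f_j$ be the largest probability, over sets of at most $D$ pairs, that more than $k_j$ members are pending after the first $j$ phases. Then $f_0=0$.

Fix such a set $A$. Except with probability $(1+Dn_j)f_j$, phase $j$ starts with at most $k_j$ pending members in $A$ and in each $\Gamma_i(t)$ with $i\in A$ and $t$ in the phase. Condition on such a start.

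Consider a slot that begins with more than $k_{j+1}$ pending members in $A$, and let $Y$ be the number of deliveries in $A$. Given the past, $\mathbb EY\ge\mu_j$, because $(1-1/(k_j+1))^{k_j}\ge1/e$. Also $\mathbb EY^2\le2$, because $Y$ is at most a binomial variable with mean at most 1. With $s=\delta\mu_j$,
$$\mathbb Ee^{-sY}\le1-s\mu_j+s^2\le e^{-s(1-\delta)\mu_j}.$$
If $A$ ends the phase with more than $k_{j+1}$ pending members, then this bound applied in every slot and $A$ had fewer than $k_j-k_{j+1}$ deliveries. By iterated conditioning and Markov's inequality, that event has probability at most
$$\exp\big(s(k_j-k_{j+1})-s(1-\delta)\mu_jn_j\big)\le e^{-M}.$$

Hence $f_{j+1}\le(1+Dn_j)f_j+e^{-M}$, and so $f_r\le(2+D\max_jn_j)^re^{-M}$. The logarithm of the first factor is $O(\ln D\,\ln(DM))$. This is at most $M/2$ for large $D$, since $M\ge\ln^3D$. ∎

*2) Proof of Lemma 2.* Run the schedule of Lemma 1. Then use probability $1/(\kappa+1)$ for
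$$n=\left\lceil\frac{2e^2}{p^2}\Big(\ln\binom N{\kappa+1}+M\Big)\right\rceil$$
further slots. The total length is as stated.

Since $n=O(N+M)$ and $N^2\le e^{M/8}$, we have $nN\le e^{M/4}$. Thus, except with probability $e^{-M/4}$, each of the $nN$ interferer sets of these slots has at most $\kappa$ pending members when the extra slots begin. Condition on such a start.

Fix a set of $\kappa+1$ pairs. While all are pending, their number $Y$ of deliveries in a slot satisfies $\mathbb EY\ge p/e$ and $\mathbb EY^2\le2$. By Cauchy–Schwarz, $\Pr(Y\ge1)\ge p^2/(2e^2)$. So all of them stay pending with probability at most $e^{-M}/\binom N{\kappa+1}$. By a union bound, the total failure probability is at most $e^{-M/4}+e^{-M}\le\varepsilon/2$. ∎

### B. Proof of Lemma 3

We have $n\ge D/(\Lambda\ln D)$, and $\ln(Nn)/n$ decreases in $n$. The choice of $\kappa$ therefore gives
$$\kappa\ln(Nn)=o(n/\ln D).\tag{4}$$

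Construct the slots independently. For each slot, draw $q$ with density $1/(q\ln D)$ on $[1/D,1]$, and schedule each transmitter independently with probability $q$. A set of size $m$, with $1\le m\le\kappa$, has exactly one member scheduled with probability
$$\frac1{\ln D}\int_{1/D}^1m(1-q)^{m-1}\,dq=\frac{(1-1/D)^m}{\ln D}\ge\frac{1-\delta}{\ln D}.$$

Consider a chain $A_1\supseteq\dots\supseteq A_n\ne\emptyset$ with $|A_1|\le\kappa$. Call slot $t$ *solo* if exactly one member of $A_t$ is scheduled in it. By the Chernoff bound, the chain has fewer than $z=\lceil(1-\delta)^2n/\ln D\rceil$ solo slots with probability at most $\exp(-\delta^2n/(3\ln D))$.

A chain is specified by its members and the last index of each, so there are at most $(Nn)^\kappa$ chains. By (4), some outcome gives every chain at least $z$ solo slots. Fix these sequences.

If a packet is still pending at the end, the successive pending sets form such a chain. Its solo slots are collision-free under every topology, and fewer than $\kappa$ of them produced a delivery. The channel outcomes in successive solo slots are independent trials with success probability $p$. The failure probability is therefore at most
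$$\binom z\kappa e^{-\Lambda(z-\kappa)}=e^{-(1-o(1))\Lambda z},$$
again by (4). Finally $\Lambda z\ge(1+\delta/2)(L+D/\ln^2D)$, so this is at most $\varepsilon/2$ for large $D$. ∎

### C. Proof of Proposition 1

A *random $k$-clustering* is a uniformly random partition into $\lfloor N/k\rfloor$ full clusters of size $k$ and at most one smaller cluster. Fix a small $\delta>0$ and put $t_0=\lfloor(1-\varepsilon-2\delta)eD/p\rfloor$.

*1) The first $t_0$ slots.* Use a fresh random $(D+1)$-clustering in each slot. If $m\ge1$ transmitters send, the expected number of collision-free transmissions is at most
$$1+m\frac{\binom{N-m}D}{\binom{N-1}D}\le1+me^{-(m-1)D/N}\le\frac N{eD}+2.\tag{5}$$
The initial 1 accounts for the smaller cluster. After at most $t_0$ slots, the expected pending fraction is thus at least $\varepsilon+\delta$ for large $D$. By Lemma 4, a feasible frame length satisfies $T>t_0$. Moreover, the set $V$ of pairs pending after slot $t_0$ has size at least $\delta N/2$ with probability at least $\delta/2$.

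*2) The last $n=T-t_0$ slots.* Let $K=\lceil D/\ln^2D\rceil$ and $h_K=\sum_{k\le K}1/k$. Independently choose $k$ uniformly in $[K]$, and keep one random $k$-clustering for all these slots.

Condition on $V$ with $|V|\ge\delta N/2$, and order $V$ at random. Let $Z_k$ be the number of remaining slots in which exactly one of the first $k$ members is scheduled. For a fixed slot, the probability of this event, divided by $k$, is the probability that the first scheduled member has position $k$. Hence
$$\sum_{k\le K}\frac{\mathbb EZ_k}k\le n,$$
so some $k$ has $\mathbb EZ_k\le n/h_K$. This value is chosen with probability $1/K$.

A given full cluster lies in $V$ with probability at least $(\delta/4)^k$, and it is then a uniform $k$-subset of $V$. It loses all its packets if the channel fails in each slot where exactly one member is scheduled. By Jensen's inequality, this has probability $\mathbb Ee^{-\Lambda Z_k}\ge e^{-\Lambda n/h_K}$. Full clusters hold at least half of the pairs, so the expected loss is at least
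$$\frac{(\delta/4)^{K+1}}K\,e^{-\Lambda n/h_K}.\tag{6}$$

By Lemma 4, this must be at most $\varepsilon$. Therefore
$$n\ge\frac{h_K(L-O(K))}\Lambda=(1-o(1))\frac{L\ln D}\Lambda-o(D).$$
Add $t_0$ and let $\delta\to0$. ∎

### D. Proof of Proposition 2

A law $\mu$ on subsets of a finite set is *$\rho$-spread* if $\mu\{B:B\supseteq Y\}\le\rho^{-|Y|}$ for every $Y$. We use the following form of the spread lemma [11]–[13].

> There is an absolute constant $K_0$ with this property. If $\mu$ is $\rho$-spread on sets of size at most $k$ and $\rho\ge K_0\ln(2k)$, then a random set that includes each element independently with probability $1/4$ contains a member of the support of $\mu$ with probability at least $0.9$.

The next lemma follows from it by the planting argument of [13].

**Lemma 5.** *If $\mu$ is $\rho$-spread on sets of size at most $k$ and $\rho\ge2K_0\ln(2k)$, then two independent samples from $\mu$ are disjoint with probability at least $9^{-k}/400$.*

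*Proof.* Let $Y_1,Y_2$ be independent random sets with inclusion probabilities $1/4$ and $1/3$, so that $Y=Y_1\cup Y_2$ is uniform. Define the increasing function $F(Y)=\sum_{B\subseteq Y}\mu(B)3^{|B|}$.

For an independent $B\sim\mu$, the function $F$ is the likelihood ratio of $Y_2\cup B$ with respect to $Y_2$. Thus $\Pr(F(Y_2\cup B)<1/20)\le1/20$. By Markov's inequality, the sets $B$ for which this probability, taken over $Y_2$ alone, is at most $1/10$ have $\mu$-measure at least $1/2$.

Conditioned on these sets, $\mu$ is $(\rho/2)$-spread. So $Y_1$ contains one of them with probability at least $0.9$, and $\Pr(F(Y)\ge1/20)\ge0.81$. Hence some set and its complement both satisfy $F\ge1/20$. Each of the two contains a sample from $\mu$ with probability at least $3^{-k}/20$. ∎

We now prove the proposition. Inequalities below hold once $D_0$ and $Q_0$ are large enough. Put
$$J=\Big\lfloor\frac{\log_2Q}8\Big\rfloor,\qquad b=2^J,\qquad k_0=\Big\lceil\frac{b^3L}G\Big\rceil .$$
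By adding empty slots, we may assume $T=\lfloor LJ/100\rfloor\ge L$. We consider the $J$ sizes $k=2^jk_0$ with $0\le j<J$. Since $L/G\le\min\{L,D\}/Q$ and $\min\{L,D\}\ge\sqrt Q$, each of them satisfies
$$k\le b^4L/G+b\le\min\{L,D\}/100.\tag{7}$$

*Step 1: Choose a balanced set of tracked users in each slot.* Let $d=\lceil bN/k_0\rceil$ and $m=\lceil2Td/N\rceil$. Then
$$k_0m\le4bT+k_0\le5bT.\tag{8}$$
We claim that there are a set $V\subseteq[N]$ of size $n\ge N/2$ and sets $W_t\subseteq U_t:=\{i\in V:t\in S_i\}$ such that:

- each user lies in at most $m$ of the sets $W_t$;
- for each $t$, either $W_t=U_t$ or $|W_t|=d$.

Choose sets $W_t\subseteq\{i:t\in S_i\}$ of size at most $d$, with each user in at most $m$ of them, so that $\sum_t|W_t|$ is maximum. Start from the slots with $|W_t|<d$ and follow alternating paths. From a slot $t$, move to any user $i\notin W_t$ with $t\in S_i$. From a user $i$, move to any slot $t$ with $i\in W_t$.

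Every user reached lies in exactly $m$ sets, since otherwise switching along the path would increase the sum. So at most $Td/m\le N/2$ users are reached. Let $V$ consist of the others. A reached slot has $U_t\subseteq W_t$. An unreached slot has $|W_t|=d$ and $W_t\subseteq V$. Replacing each $W_t$ by $W_t\cap V$ proves the claim.

*Step 2: Remove a small core from most $k$-sets.* Fix one of the sizes $k$. The *profile* of a $k$-subset $A$ of $V$ records, for every $t$, the number $|A\cap W_t|$ and the parity of $|A\cap U_t|$. By (8), $\sum_t|A\cap W_t|\le km\le5b^2T$. The number of profiles is thus at most $2^T\big(e(5b^2+1)\big)^T\le b^{3T}$.

Let $\rho=2K_0\ln(2D)$. We decompose each profile class as in [14]. While its remaining family $\mathcal F$ has at least $b^{-4T}\binom nk$ members, choose an inclusion-maximal set $X$ contained in at least $\rho^{-|X|}|\mathcal F|$ of them. Remove those members as a *group* with *core* $X$. By maximality, if $A$ is uniform in this group, the law of $A\setminus X$ is $\rho$-spread. At most a fraction $b^{-T}\le1/2$ of all $k$-subsets of $V$ remain ungrouped.

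At most a fraction $(k/n)^{|X|}$ of the $k$-subsets contain $X$. Hence $\rho^{-|X|}b^{-4T}\le(k/n)^{|X|}$. The assumption $N\ge D\ln^2D$ gives $\ln(n/(k\rho))\ge G/3$, so
$$|X|\le\frac{12T\ln b}G\le\frac{bL}G\le\frac{k_0}{b^2}.\tag{9}$$
By (8) and (9), a core meets at most $5T/b$ of the sets $W_t$.

*Step 3: Define a label that detects deadlocks.* Let $A$ be uniform among the grouped sets, let $X$ be its core, and put $B=A\setminus X$. By (9), $B$ is nonempty. Define $\Phi=(\Phi_1,\dots,\Phi_T)$ by
$$\Phi_t=\begin{cases}*,&B\cap W_t\neq\emptyset,\\ |B\cap U_t|\bmod2,&\text{otherwise.}\end{cases}$$
The profile and the core determine $\Phi$, so it is constant on each group. Given $\Phi$, the law of $B$ is therefore a mixture of $\rho$-spread laws, and is itself $\rho$-spread.

Suppose that two outcomes $B,B'$ are disjoint and have the same label. A slot labeled $*$ has at least two members of $B\cup B'$ scheduled. Every other slot has an even number. So $B\cup B'$ is a deadlock.

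*Step 4: For some $k$, the label has small entropy.* Put $x_t=k|W_t|/n$ and $\eta_t=\Pr(X\cap W_t\ne\emptyset)$. Then $\sum_t\eta_t\le5T/b$. The law of $A$ is at most twice the uniform law on $k$-subsets of $V$.

- If $x_t\le1$, then $|W_t|<d$, so $W_t=U_t$. Hence $\Pr(\Phi_t\ne0)\le\Pr(A\cap W_t\ne\emptyset)\le2x_t$.
- If $x_t>1$, then $\Pr(\Phi_t\ne*)\le\Pr(A\cap W_t=\emptyset)+\eta_t\le2e^{-x_t}+\eta_t\le2/x_t+\eta_t$.

A three-valued variable that differs from a fixed value with probability at most $u$ has entropy at most $3\sqrt u$ nats. Subadditivity and Cauchy–Schwarz give
$$H(\Phi)\le3\sqrt2\sum_t\sqrt{\min\{x_t,1/x_t\}}+3T\sqrt{5/b},$$
where a term with $x_t=0$ is zero.

The sets $W_t$ do not depend on $k$, so $x_t$ doubles from one size to the next. For each $t$, the square roots in the sum therefore total at most $2/(1-2^{-1/2})<7$ over all $J$ sizes. Consequently some size $k$ has
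$$H(\Phi)\le\frac{30T}J+\frac{7T}{\sqrt b}\le\frac{31T}J\le0.31L .$$

*Step 5: Count deadlocks.* For this $k$, draw two independent uniform $k$-subsets of $[N]$. Each lies in $V$ and is grouped with probability at least $4^{-k}/2$. Given this, their labels agree with probability $\sum_\phi\Pr(\Phi=\phi)^2\ge e^{-H(\Phi)}$, by Jensen's inequality. Given a common label, Lemma 5 applies to the two sets with their cores removed.

By Step 3 and (7), the union of the two $k$-sets contains a deadlock with probability at least
$$\frac{144^{-k}}{1600}\,e^{-0.31L}\ge e^{-L/2}.$$
Given its size, this union is uniformly distributed, and its size is at most $2k\le D$. Adding random users extends it to a uniform set of $D+1$ pairs. ∎

### E. Proof of Theorem 2

*1) Lower bound.* Keep one random $(D+1)$-clustering for the whole frame. Each cluster delivers at most one packet per slot, so $T^*=\Omega(D)$. This settles the case $L<\sqrt D$.

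Let $L\ge\sqrt D$ and $Q\ge Q_0$. If $T\le(L\log_2Q)/1000$, Proposition 2 makes the expected loss at least $e^{-L/2}/(2D+2)>\varepsilon$. Lemma 4 then gives $T^*=\Omega(L\ln Q)$.

Finally let $Q<Q_0$. For large $D$, both $D$ and $G$ exceed $Q_0$. Thus $L'=DG/Q_0$ satisfies $D\le L'<L\le Q_0L'$. Apply the previous case to the weaker loss requirement $e^{-L'}$ to obtain $T^*=\Omega(L)$.

*2) Upper bound.* Take $\delta=1/4$, so that all constants are absolute. If $L\le D/\ln D$, then (1) gives $O(D)$. If $D/\ln D<L<G$, then $Q\ge D/\ln D$, and (1) again suffices.

Otherwise $L\ge G$ and $L>D/\ln D$. Use the hybrid scheme with $\kappa=\min\{\lceil L/G\rceil,D-1\}$ and the sequences of Sec. IV-B. Here $L/(2G)\le\kappa\le2L/G$, and $M=O(L)$ in Lemma 2. Since $G\ge2\ln\ln D$,
$$\ln(eN/\kappa)\le1+G+\ln(2G\ln D)=O(G).$$
Hence $\kappa\ln(eN/\kappa)=O(L)$, and the total length is $O(D+L\ln(2DG/L))$.

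If $L\ge D$, then $Q=DG/L$. If $L<D$, then $Q=G$ and $L\ln(DG/L)\le L\ln G+D$. Both cases give (3).

*3) Planar topologies that are constant within a frame.* Part 1 used only such topologies. It remains to achieve zero loss in $O(DG)$ slots, which is a standard use of selectors. By [15], for $1\le k\le D+1$ there are $N$ sequences of length $O(k\ln(eN/k))$ with this property: in every set of at most $25k$ users, all but at most $\lfloor k/2\rfloor$ have a slot in which they alone, among that set, are scheduled.

Suppose that each disk of radius $\Delta$ holds at most $k$ pending transmitters. The transmitters in such a disk and all their interferers lie in the concentric disk of radius $3\Delta$. The larger disk is covered by 25 disks of radius $\Delta$, so it holds at most $25k$ pending transmitters. After these sequences, each disk of radius $\Delta$ therefore holds at most $\lfloor k/2\rfloor$.

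Start from $k=D+1$ and repeat until $k=0$. The lengths sum to $O(DG)$. ∎

### F. Proof of Proposition 3

*1) ALOHA.* Follow Appendix C, without conditioning on the transmission choices. A cluster of $k$ pending pairs loses all its packets with probability $\exp(-\sum_{t>t_0}f_k(q_t))$, where $f_k(q)=-\ln(1-pkq(1-q)^{k-1})$.

Let $k_1=\lceil\ln D\rceil$, $p'=pk_1/(k_1-1)$ and $g(x)=-\ln(1-p'xe^{-x})$. For $0<q<1$ put $y=-\ln(1-q)\ge q$. Then $f_k(q)\le g((k-1)y)$ for $k\ge k_1$.

Since $1/k\le\ln(k/(k-1))$, the sum $\sum_{k=k_1}^Kf_k(q)/k$ is at most a Riemann sum for $\int g(x)\,d\ln x$ with mesh $O(1/k_1)$. The function $g$ is bounded and unimodal, so this sum is at most $\gamma(p')+O(1/k_1)=\gamma(p)+o(1)$, uniformly in $q$. For $q\in\{0,1\}$ the sum is zero.

As $\sum_{k=k_1}^K1/k=(1-o(1))\ln D$, some $k$ has $\sum_{t>t_0}f_k(q_t)\le(\gamma(p)+o(1))n/\ln D$. Use this in place of $\Lambda n/h_K$ in (6).

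*2) Sequences.* At the start of a frame, put all pairs on a list. If exactly one listed pair is scheduled in a slot, remove it. If two or more are scheduled, split them into clusters of size 2 or 3. Leave all other pairs in clusters of size 1. This topology depends only on the sequences. At least $N-T$ pairs stay on the list, and all of them lose their packets.

*3) No feedback.* Use a fresh random $(D+1)$-clustering in every slot. Let $Z_i$ be the number of collision-free attempts of pair $i$ in a frame. Without feedback, $Z_i$ is independent of the channel outcomes, so the pair loses its packet with probability $\mathbb Ee^{-\Lambda Z_i}$. By (5), the average of $\mathbb EZ_i$ is at most $(1+o(1))T/(eD)$. Jensen's inequality and the argument of Lemma 4 give $\varepsilon\ge\exp(-(1+o(1))\Lambda T/(eD))$. ∎
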